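# Affine surface area and functional laws of the iterated logarithm for local empirical processes indexed by convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex subsets of a convex body in $\mathbb R^d$, $d\ge4$, do not form a Donsker class. We describe the almost sure behavior of the local empirical process indexed by them, under the usual monotonicity and growth conditions on the mean number $k(n)$ of observations per unit volume of the rescaled window. The Strassen-type law holds if and only if $k(n)=o((\log\log n)^{(d+1)/(d-3)})$. At the critical order, the graphs of the process cluster on bands around the Strassen functions, whose thickness above a set $C$ is proportional to the affine surface area of $C$. Beyond this order they converge to a single band. We also obtain an almost sure limit for the normalized isotropic discrepancy of a uniform sample in dimension $d\ge4$. The limits involve two positive dimensional constants, which are characterized but not computed.

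*AMS subject classifications.* 60F15, 60D05, 52A22, 62G30.

*Key words and phrases.* Local empirical processes, functional laws of the iterated logarithm, convex sets, affine surface area, isotropic discrepancy.

## 1. Introduction and outline of results

Throughout, $U_1,U_2,\dots$ is a sample from the uniform law on $[0,1]^d$, and $\lambda$ is Lebesgue measure. We fix a convex body $W$ containing the origin, and a point $\mathbf t$ with $\mathbf t+hW\subseteq[0,1]^d$ for all small $h>0$. Write $\log_2n=\log\log\max(n,16)$, and let the constants $k(n)$ satisfy:

(K.1) $0<k(n)\le n$, $k(n)\uparrow\infty$ and $k(n)/n\downarrow0$.

(K.2) $k(n)/\log_2n\to\infty$.

With $h_n=(k(n)/n)^{1/d}$, the *local empirical process* at $\mathbf t$ is

$$\Theta_n(C)=k(n)^{-1/2}\Big\{\sum_{i=1}^n\mathbf 1(U_i\in\mathbf t+h_nC)-k(n)\lambda(C)\Big\}.\tag{1.1}$$

Put $b_n=(2\log_2n)^{1/2}$, and let $\mathbb S$ consist of the set functions

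$$f(C)=\int_C\phi\,d\lambda,\qquad\text{where }\int\phi^2\,d\lambda\le1.\tag{1.2}$$

Our starting point is the following law.

**THEOREM A** [Deheuvels and Mason (1994)]. *Assume* (K.1) *and* (K.2). *Let $\mathbb C$ be a Donsker class of subsets of a unit cube, stable under contractions and meeting the regularity conditions* (C.1)–(C.5) *of that paper. Then, almost surely, $\Theta_n/b_n$ is relatively compact for uniform convergence on $\mathbb C$, and its limit set is $\mathbb S$.*

Two scales are present here. The roughness of $\Theta_n$ over a large class is governed by $k(n)$, whereas the norming $b_n$ is governed by $n$. Since (K.2) lets $k(n)$ be a power of $\log_2n$, a class far too large for the central limit theorem can produce oscillations of exactly the order $b_n$. What replaces $\mathbb S$ when this happens?

We answer this question for the class $\mathbb K$ of all nonempty compact convex subsets of $W$. It is a Donsker class for $d=2$ [Bolthausen (1978)], but not for $d\ge3$ [see Dudley (1982)]. For $d\ge4$, the size of its oscillations is known up to constants.

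**THEOREM B** [Schmidt (1975), Stute (1977); without logarithmic factors, Kur, Dagan and Rakhlin (2019), Han (2021)]. *Let $d\ge4$ and $\lambda(W)=1$, and let $\lambda_n$ be the empirical measure of $n$ independent uniform points in $W$. Then $E\sup_{C\in\mathbb K}|\lambda_n(C)-\lambda(C)|$ lies between two positive multiples of $n^{-2/(d+1)}$.*

To state our results, recall that the boundary of a convex body $C$ has a second fundamental form $H_z$ at almost every point $z$, with respect to the surface measure $S$. The *affine surface area* of $C$ is

$$\Omega(C)=\int_{\partial C}(\det H_z)^{1/(d+1)}\,dS(z).\tag{1.3}$$

We put $\Omega(C)=0$ when $C$ has empty interior. Endow $\mathbb K$ with the Hausdorff metric $d_H$, and $\mathbb K\times\mathbb R$ with the maximum metric. Bounded subsets of $\mathbb K\times\mathbb R$, such as graphs of bounded functions, are identified with their closures and compared by Hausdorff distance.

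In (2.7) we define two constants $\kappa_+,\kappa_-\in(0,\infty)$ that depend only on $d$. For $f\in\mathbb S$ and $\tau\ge0$, introduce the *band*

$$\Gamma(f,\tau)=\big\{(C,y):\ f(C)-\tau\kappa_-\Omega(C)\le y\le f(C)+\tau\kappa_+\Omega(C)\big\}.\tag{1.4}$$

Finally, set

$$e_n=k(n)^{(d-3)/(2(d+1))}.\tag{1.5}$$

**THEOREM 1.1.** *Let $d\ge4$, assume* (K.1) *and* (K.2), *and regard $\Theta_n$ as a function on $\mathbb K$.*

(i) *If $e_n/b_n\to\tau\in[0,\infty)$, then the sequence of graphs of $\Theta_n/b_n$ is almost surely relatively compact, with limit set $\{\Gamma(f,\tau):f\in\mathbb S\}$.*

(ii) *If $e_n/b_n\to\infty$, then the graph of $\Theta_n/e_n$ converges almost surely to $\Gamma(0,1)$.*

(iii) *The conclusion of Theorem A holds for $\mathbb C=\mathbb K$ if and only if $k(n)=o\big((\log_2n)^{(d+1)/(d-3)}\big)$.*

Thus, in case (i), the Strassen function $f$ keeps changing with $n$, while the thickness of the band is deterministic. The band has no thickness above polytopes. The same analysis applies to the ordinary empirical measure, and turns Theorem B into a limit theorem. Put $\Omega^*(W)=\max_{C\in\mathbb K}\Omega(C)$.

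**THEOREM 1.2.** *Let $d\ge4$ and $\lambda(W)=1$, and let $\lambda_n$ be the empirical measure of the first $n$ terms of an i.i.d. uniform sequence in $W$. Almost surely, the graph of $n^{2/(d+1)}(\lambda_n-\lambda)$ on $\mathbb K$ converges to $\Gamma(0,1)$. In particular,*

$$\lim_{n\to\infty}n^{2/(d+1)}\sup_{C\in\mathbb K}\pm\{\lambda_n(C)-\lambda(C)\}=\kappa_\pm\,\Omega^*(W)\quad\text{a.s.},\tag{1.6}$$

*and every limit point of a sequence of sets that asymptotically attain one of these suprema maximizes $\Omega$ over $\mathbb K$.*

Theorem A was extended to classes of functions by Einmahl and Mason (1997), and made uniform in the location by Mason (2004). Arcones (1997) gave necessary and sufficient conditions for compact laws of this type. In view of his work and Theorem B, the threshold in (iii) is the expected one. The main new results are the limits in (i), (ii) and Theorem 1.2. We know of no earlier proof that the limit in (1.6) exists.

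Several ideas below have precedents. Bücher, Segers and Volgushev (2014) used epigraphs and hypographs for empirical processes that fail to converge uniformly. Affine surface area governs random polytopes [Schütt (1994)] and random points in convex position in the plane [Bárány (1999)]. Ambrus and Bárány (2009) and Calder and Smart (2020) obtained other limit constants from model problems on a parabola or paraboloid. Covering a convex surface by nearly quadratic pieces is a familiar device in the theory of $\Omega$; see Ludwig and Reitzner (1999).

The proofs occupy Section 2. In Section 3 we derive exact laws for the maximal local discrepancy, pass to nonuniform samples and consider density estimators.

## 2. Functional LILs for convex sets

### 2.1. Preliminary results and notation

From now on $d\ge4$, and

$$m=d-1,\qquad\gamma=\frac{m}{m+2}\in(\tfrac12,1),$$

so that $e_n=k(n)^{\gamma-1/2}$. The letter $c$ denotes positive constants that depend only on $d$, and $c_C$ may also depend on $C$. The symbol $\sigma$ stands for either sign. Each supremum below is that of a jointly Borel function over a Borel subset of a Polish space, and is therefore measurable on the completed probability space.

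Since $\Omega(aC)=a^{d\gamma}\Omega(C)$, Theorem 1.1 is unaffected when $(W,k(n))$ is replaced by $(aW,a^{-d}k(n))$. Translating the sample modulo 1 moves $\mathbf t$. In proving that theorem we may thus assume that $W\subset J:=(-\frac12,\frac12)^d$ and $\mathbf t=(\frac12,\dots,\frac12)$.

Let $\mathbb P_p$ be the class of compact subsets of $J$ that are intersections of at most $p$ closed half-spaces. This is a countably generated Vapnik–Červonenkis class, stable under contractions, and it remains so after a bounded number of Boolean operations. Hence Theorem A applies to it. A diagonal argument and the weak compactness of the unit ball of $L^2$ then give the following.

**FACT 1.** *Almost surely, every increasing sequence of integers has a subsequence along which $\Theta_n/b_n$ converges to some $f\in\mathbb S$, uniformly on each $\mathbb P_p$. Moreover, every $f\in\mathbb S$ is such a limit.*

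The next fact collects standard convex geometry; see Schneider (2014).

**FACT 2.** (a) *$\mathbb K$ is compact. For compact convex subsets $C,D$ of the unit ball or of $J$, the set $C\triangle D$ lies within distance $d_H(C,D)$ of $\partial C$. This neighborhood of $\partial C$ has volume at most $c\,d_H(C,D)$.*

(b) [Bronshtein (1976)] *For $0<\varepsilon\le1$, the compact convex subsets of the unit ball have an $\varepsilon$-net with at most $\exp(c\varepsilon^{-m/2})$ elements.*

(c) *Ellipsoids maximize $\Omega$ among convex bodies of given volume, and $\Omega$ is upper semicontinuous* [Lutwak (1991)].

(d) *Let $\pi$ be the nearest point map onto a convex body $C$. There are finite measures $\mu_1=S,\mu_2,\dots,\mu_d$ on $\partial C$ such that, for Borel $A\subseteq\partial C$,*

$$\lambda\{x:\ 0<\operatorname{dist}(x,C)\le s,\ \pi(x)\in A\}=\sum_{j=1}^ds^j\mu_j(A).\tag{2.1}$$

(e) *For $S$-almost every $z\in\partial C$ there are orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R$, centered at $z$, in which $C$ is locally the epigraph of a convex function*

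$$v(x)=\tfrac12\langle H_zx,x\rangle+o(|x|^2).\tag{2.2}$$

**FACT 3** [Klein and Rio (2005); Montgomery-Smith (1993)]. *Let $X_1,\dots,X_l$ be i.i.d., and let $\mathcal G$ be a countable class of centered functions bounded by 2. Put $Y=\sup_{g\in\mathcal G}\sum_{i\le l}g(X_i)$ and $V=l\sup_{g}Eg^2(X_1)+EY$. Then*

$$P\big(|Y-EY|>c(\sqrt{Vx}+x)\big)\le2e^{-x}\quad\text{for }x>0.\tag{2.3}$$

*Also, the partial sums $S_j$ of i.i.d. vectors in a normed space satisfy $P(\max_{j\le l}\|S_j\|>30x)\le9P(\|S_l\|>x)$.*

We apply Fact 3 to relatively open families of convex subsets of a given convex set. These reduce to countable families by outer approximation with rational polytopes.

**FACT 4.** *Let $\zeta_l$ be the centered counting measure of $l$ i.i.d. points, and $Z$ that of the Poisson process with the same mean measure. Suppose that all members of a class $\mathbb D$ lie in one set of mean measure at most $v$. Then $E\sup_{\mathbb D}\sigma\zeta_l$ and $E\sup_{\mathbb D}\sigma Z$ differ by at most $v^{1/2}$, and likewise for absolute values.*

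PROOF. Replace $l$ by an independent Poisson variable of mean $l$. The expected number of points added to or removed from the set is at most $l^{1/2}\min(1,v/l)\le v^{1/2}$. □

Our first lemma is an affinely invariant form of the upper bound in Theorem B. We include its short proof.

**LEMMA 2.1.** *Let $Z$ be the centered counting measure of a Poisson process whose intensity function is at most $k$. For every convex body $B$,*

$$E\sup\{|Z(D)|:\ D\subseteq B\text{ compact and convex}\}\le c\,(k\lambda(B))^\gamma.\tag{2.4}$$

PROOF. By John's theorem and an affine change of variables, it suffices to get the bound $ck^\gamma$ when $B$ is the unit ball. For $k\le1$ the trivial bound $2k\lambda(B)$ will do.

For $k>1$, choose $j_0\ge0$ with $2^{-j_0}\asymp k^{-2/(d+1)}$. Let $D_j$ be an element nearest to $D$ in the $2^{-j}$-net of Fact 2(b). By Bernstein's inequality, the expected maximum of $|Z|$ over $e^H$ sets of volume at most $a$ is at most $c(\sqrt{kaH}+H)$ for $H\ge1$. Chaining along $D_0,\dots,D_{j_0}$ gives

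$$E\sup_D|Z(D_{j_0})|\le c\sum_{j\le j_0}\Big(\sqrt{k\,2^{-j}2^{jm/2}}+2^{jm/2}\Big)\le ck^\gamma,$$

because $m>2$. If $N$ is the $2^{-j_0}$-neighborhood of $\partial D_{j_0}$, then $|Z(D)-Z(D_{j_0})|\le|Z(N)|+ck2^{-j_0}$. The same maximal inequality bounds the expected supremum of this by $ck^\gamma$. □

The second lemma will show that parts of a boundary with small area are negligible, however strongly curved they are. The use of a net on a parallel surface comes from Dudley (1974).

**LEMMA 2.2.** *Let $C$ be a convex body, and let $\Xi\subseteq\partial C$ be compact with $S(\Xi)\le s$, where $0<s\le1$. Then $\Xi$ is covered by the interiors of finitely many convex bodies $B_j$ with $\sum_j\lambda(B_j)^\gamma\le c_Cs^{1-\gamma}$.*

PROOF. Take $r\le s/2$ so small that the $r$-neighborhood of $\Xi$ in $\partial C$ has area at most $2s$. Let $x_1,\dots,x_N$ be a maximal $r$-separated subset of $\{x:\operatorname{dist}(x,C)=s,\ \pi(x)\in\Xi\}$. The open balls of radius $r/2$ about these points are disjoint. Since $\pi$ is 1-Lipschitz, (2.1) shows that their union has volume at most $c_Crs$. Hence $N\le c_Csr^{-m}$.

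Put $z_j=\pi(x_j)$ and $\nu_j=(x_j-z_j)/s$. Let $z\in\Xi$ have outer unit normal $\nu$. For some $j$ we have $|z+s\nu-x_j|\le r$, so that $|z-z_j|\le r$ and $|\nu-\nu_j|\le2r/s$. By convexity,

$$0\ge\langle z-z_j,\nu_j\rangle\ge\langle z-z_j,\nu_j-\nu\rangle\ge-2r^2/s.$$

So $z$ is interior to the cylinder $B_j$ with center $z_j$, axis $\nu_j$, radius $2r$ and height $6r^2/s$. Finally, $N(cr^{m+2}/s)^\gamma\le c_Cs^{1-\gamma}$, since $(m+2)\gamma=m$. □

### 2.2. The oscillation of a Poisson process near a convex set

Let $Z_k$ be the centered counting measure of a Poisson process of constant intensity $k$ on $\mathbb R^d$. We write $\lambda_m$ for Lebesgue measure on $\mathbb R^m$ and $B^m$ for its closed unit ball, and put

$$Q=[-\tfrac12,\tfrac12]^m,\qquad q(x)=|x|^2/2.$$

For bounded Borel functions $u,v$ on a bounded Borel set $A\subset\mathbb R^m$, let

$$Z_k[u,v;A]=\int\mathbf 1(x\in A)\{\mathbf 1(y\ge u(x))-\mathbf 1(y\ge v(x))\}\,dZ_k(x,y).$$

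This is additive in $A$, and $Z_k[u,w;A]=Z_k[u,v;A]+Z_k[v,w;A]$. Convex functions are always taken to be continuous. For a convex body $F\subset\mathbb R^m$ and a convex function $v$ on $F$, define

$$\Phi_k(v,F,\delta)=E\sup\{\sigma Z_k[u,v;F]:\ u\text{ convex on }F,\ |u-v|\le\delta\}.\tag{2.5}$$

Suppose that an invertible affine map $T(x,y)=(Lx+x_0,\ \beta y+\ell(x))$, with $\beta>0$, carries the graph of $v$ over $F$ to that of $v'$ over $F'$. Then

$$\Phi_k(v',F',\beta\delta)=\Phi_{k|\det T|}(v,F,\delta).\tag{2.6}$$

The constants in our theorems are

$$\kappa_\sigma=\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ k^{-\gamma}\Phi_k(q,Q,\delta).\tag{2.7}$$

The outer limit is monotone, and $0\le\kappa_\sigma\le c$ by Lemma 2.1. In the rest of this subsection we fix $\sigma$ and write $\kappa=\kappa_\sigma$.

**LEMMA 2.3.** *Let $w$ be a quadratic polynomial whose Hessian lies between $0$ and the identity. Let $A$ be a Borel subset of a convex body $F\subset\mathbb R^m$, covered by $N$ cubes of side $\eta$. Then*

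$$E\sup\{|Z_k[u,w;A]|:\ u\text{ convex on }F,\ |u-w|\le2\eta^2\text{ on }A\}\le cN\eta^mk^\gamma.$$

PROOF. Split $A$ into $N$ Borel pieces, one in each cube. Over a piece $A'$, the graphs of $u$ and $w$ lie in a fixed parallelepiped $B$ of volume $c\eta^{m+2}$, built on a tangent plane of $w$. Apply Lemma 2.1 in $B$ to the two epigraphs, with intensity $k\mathbf 1(x\in A')$. □

The next lemma shows that a value reached along some sequence of intensities is reached at all large intensities. The obstacle is that convex functions chosen separately on adjacent cubes do not fit together. We make room for them by flattening the paraboloid slightly on each cube, which creates creases along the faces.

**LEMMA 2.4.** *For every $\delta>0$, $\ \liminf_{k\to\infty}k^{-\gamma}\Phi_k(q,B^m,\delta)\ge\kappa\lambda_m(B^m)$.*

PROOF. *Step 1.* Fix $0<\eta<1/4$ and put $\delta_0=\eta^2/8$. For $i\in\mathbb Z^m$, set

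$$Q_i=i+Q,\qquad Q_i^\pm=i+(1\pm\eta)Q,\qquad q_i(x)=q(x)-\frac\eta2|x-i|^2.$$

The graph of $q_i$ over $Q_i^+$ is the image of that of $q$ over $Q$ under a map as in (2.6). Its determinant and its factor $\beta$ are $1+O(\eta)$ and do not depend on $i$. By (2.7), there is an intensity $l>0$, fixed from now on, such that

$$\Phi_l(q_i,Q_i^+,\delta_0)\ge(\kappa-c\eta)l^\gamma\quad\text{for all }i.\tag{2.8}$$

*Step 2.* The function $p=\max_iq_i$ equals $q_j$ on $Q_j$. If $x$ is not interior to $Q_i^+$, some coordinate of $x-i$ has modulus $a\ge(1+\eta)/2$, and $a^2-(a-1)^2\ge\eta$. Hence

$$q_i(x)\le p(x)-\eta^2/2\quad\text{for }x\notin\operatorname{int}Q_i^+.\tag{2.9}$$

For each $i$, let $u_i$ be any convex function on $Q_i^+$ with $|u_i-q_i|\le\delta_0$. Define

$$u(x)=\max\{u_i(x):\ x\in Q_i^+\}.$$

Then $|u-p|\le\delta_0$. By (2.9), $u_i<u$ near $\partial Q_i^+$. Thus $u$ is locally a maximum of finitely many convex functions, and so is convex on $\mathbb R^m$. Again by (2.9), $u=u_j$ on $Q_j^-$. Also, $|u-q|\le m$.

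*Step 3.* Let $I_R=\{i:Q_i\subseteq RB^m\}$, and take $u_i=q_i$ for $i\notin I_R$. For $i\in I_R$,

$$Z_l[u,p;Q_i]=Z_l[u_i,q_i;Q_i^+]-Z_l[u_i,q_i;Q_i^+\setminus Q_i^-]+Z_l[u,q_i;Q_i\setminus Q_i^-].$$

For $i\notin I_R$,

$$Z_l[u,p;Q_i\cap RB^m]=Z_l[u,q_i;(Q_i\setminus Q_i^-)\cap RB^m].$$

Each layer $Q_i^+\setminus Q_i^-$ is covered by $c\eta^{1-m}$ cubes of side $\eta$. By Lemma 2.3, every term supported on a layer is bounded, for all choices of the $u_i$, by a variable of mean at most $c\eta l^\gamma$.

Now sum over $i$, maximize separately over each $u_i$ with $i\in I_R$, and take expectations. Since $EZ_l[p,q;RB^m]=0$, (2.8) yields

$$\liminf_{R\to\infty}R^{-m}\Phi_l(q,RB^m,m)\ge(\kappa-c\eta)\,l^\gamma\lambda_m(B^m).$$

By (2.6), $\Phi_l(q,RB^m,m)=\Phi_k(q,B^m,m/R^2)$ with $k=lR^{m+2}$, and $k^\gamma=l^\gamma R^m$. Since $R$ is a continuous parameter, all large $k$ are obtained. It remains to let $\eta\downarrow0$. □

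We can now identify the oscillation near an arbitrary convex set. No smoothness is assumed.

**PROPOSITION 2.1.** *We have $\kappa>0$. Let $C$ be a nonempty compact convex set, and let $D$ range over such sets. Then*

$$\lim_{\delta\downarrow0}\limsup_{k\to\infty}k^{-\gamma}E\sup_{d_H(D,C)<\delta}\sigma Z_k(D)\le\kappa\,\Omega(C),\tag{2.10}$$

*and, for every $\delta>0$,*

$$\liminf_{k\to\infty}k^{-\gamma}E\sup_{D\subseteq C,\ d_H(D,C)<\delta}\sigma Z_k(D)\ge\kappa\,\Omega(C).\tag{2.11}$$

PROOF. If $C$ has empty interior, (2.10) follows from Lemma 2.1 and (2.11) is trivial. So let $C$ be a convex body, and put $\omega(z)=(\det H_z)^{1/(d+1)}$.

*Step 1: patches.* Call $z\in\partial C$ *regular* if (2.2) holds at $z$ and $z$ is a Lebesgue point of $\omega$. Almost every point is regular. Given such a point, a positive definite matrix $M\ge H_z$ and $\rho>0$, let

$$T(x,y)=(\rho M^{-1/2}x,\ \rho^2y).$$

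The lower boundary of $T^{-1}C$ is the graph of $v_\rho(x)=\rho^{-2}v(\rho M^{-1/2}x)$. As $\rho\downarrow0$, $v_\rho$ converges locally uniformly to a quadratic form between $0$ and $q$. This form is $q$ when $M=H_z$.

For $F=Q$ or $F=B^m$, define the *patch* $\Lambda\subset\partial C$ as the image under $T$ of the graph of $v_\rho$ over $F$. We have $\det T=\rho^{m+2}(\det M)^{-1/2}$ and $S(\Lambda)\sim\rho^m(\det M)^{-1/2}\lambda_m(F)$. Since $(1-\gamma)/2=1/(d+1)$, it follows that, as $\rho\downarrow0$,

$$\frac{(\det T)^\gamma\lambda_m(F)}{S(\Lambda)}\to(\det M)^{1/(d+1)},\qquad\frac1{S(\Lambda)}\int_\Lambda\omega\,dS\to\omega(z).\tag{2.12}$$

The patches at $z$ are compact, and $S(\Lambda)/(\operatorname{diam}\Lambda)^m$ stays bounded below as $\rho\downarrow0$. Vitali's theorem for regular families [Saks (1937), Chapter IV] therefore applies in Lipschitz charts of $\partial C$. It shows that any set of regular points is covered, up to a null set, by countably many disjoint patches based at its points. We may require $\rho$ to be below any threshold depending on the base point.

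*Step 2: proof of* (2.10). Fix $0<\varepsilon<1$, and choose $\delta_1$ with $\limsup_kk^{-\gamma}\Phi_k(q,Q,\delta_1)\le\kappa+\varepsilon$. Take $F=Q$. If $\omega(z)>0$, take $M=H_z$. If $\omega(z)=0$, choose $M$ with $(\det M)^{1/(d+1)}\le\varepsilon$. Let $B=T(Q\times[-1,m])$. For small $\rho$ we have $B\cap\partial C=\Lambda$, and we claim that

$$\lim_{\delta\downarrow0}\limsup_{k\to\infty}k^{-\gamma}E\sup_{d_H(D,C)<\delta}\sigma Z_k(D\cap B)\le(\kappa+\varepsilon)\int_\Lambda\omega\,dS+c\varepsilon S(\Lambda).\tag{2.13}$$

When $\omega(z)=0$, this follows from Lemma 2.1 and (2.12). When $\omega(z)>0$, take $\rho$ so small that $|v_\rho-q|\le\delta_1/2$ on $Q$. For $\delta$ small, $T^{-1}(D\cap B)$ is then the part of $Q\times[-1,m]$ above a convex function $u$ with $|u-q|\le\delta_1$. So the left side of (2.13) is at most $(\kappa+\varepsilon)(\det T)^\gamma$, and (2.12) gives the claim.

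Choose finitely many disjoint patches $\Lambda_i$ satisfying (2.13) that cover $\partial C$ up to area $\varepsilon$. Let $B_i$ be their boxes. The compact set $\Xi=\partial C\setminus\bigcup_i\operatorname{int}B_i$ has area at most $\varepsilon$. Cover it by the interiors of bodies $B_j'$ as in Lemma 2.2, with $s=\varepsilon$.

If $N$ is a sufficiently thin closed neighborhood of $\partial C$, the sets $B_i\cap N$ are disjoint, and the rest of $N$ splits into Borel sets $A_j\subseteq B_j'$. For small $\delta$ we have $D\triangle C\subseteq N$, and hence

$$Z_k(D)-Z_k(C)=\sum_i\{Z_k(D\cap B_i)-Z_k(C\cap B_i)\}+\sum_j\{Z_k(D\cap A_j)-Z_k(C\cap A_j)\}.$$

The terms involving only $C$ have mean zero. Use (2.13) for the first sum, and Lemma 2.1 with intensity $k\mathbf 1_{A_j}$ for the second. The left side of (2.10) is then at most

$$(\kappa+\varepsilon)\Omega(C)+c\varepsilon S(\partial C)+c_C\varepsilon^{1-\gamma}.$$

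Let $\varepsilon\downarrow0$.

*Step 3: positivity.* We use the cap construction of Schmidt (1975). For large $k$, the unit ball has at least $ck^\gamma$ disjoint caps of volume $1/k$. Cut off those on which $\sigma Z_k<0$. The remaining set is convex and tends to the ball, and each cap contributes $e^{-1}$ to the expected value of $\sigma Z_k$. Thus (2.10) forces $\kappa>0$.

*Step 4: proof of* (2.11). Fix a small $\eta\in(0,1/4)$, and put

$$\tilde q(x)=q(x)+\frac\eta2\big\{(1-\eta)^2-|x|^2\big\},\qquad y_0=\frac{1-\eta^2}2.$$

Let $z$ be regular with $\omega(z)>0$. Take $M=H_z$, $F=B^m$, and $\rho$ so small that $|v_\rho-q|\le\eta^2/4$ on $B^m$. For a convex function $u$ on $B^m$ with $|u-\tilde q|\le\eta^2/4$, set $\tilde u=\max(u,v_\rho)$. Direct computation shows that:

- $u<y_0$ on $B^m$, and $v_\rho>y_0$ on $\partial B^m$;
- $\tilde u=u$ on $(1-2\eta)B^m$;
- on the remaining annulus $A$, both $u$ and $\tilde u$ are within $2\eta^2$ of $q$.

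By the first property, replacing $v_\rho$ by $\tilde u$ over $B^m$ keeps the lower boundary convex. For small $\rho$, this defines a convex body $D_u\subseteq C$. The part removed lies in the cap $\widehat C=C\cap T\{y\le y_0\}$, strictly below its cutting hyperplane, and $\widehat C\cap\partial C\subseteq\Lambda$.

By the second property,

$$Z_k[\tilde u,v_\rho;B^m]=Z_k[u,\tilde q;B^m]+Z_k[\tilde q,v_\rho;B^m]+Z_k[\tilde u,q;A]-Z_k[u,q;A].$$

As $\tilde q-(1-\eta)q$ is constant, (2.6) and Lemma 2.4 apply to the first term. The second has mean zero. By the third property, Lemma 2.3 bounds the last two by variables of mean at most $c\eta k^\gamma$. Returning to the original coordinates and using (2.12), we obtain, for small $\rho$,

$$\liminf_{k\to\infty}k^{-\gamma}E\sup_u\sigma\{Z_k(D_u)-Z_k(C)\}\ge(\kappa-c\eta)\int_\Lambda\omega\,dS.\tag{2.14}$$

By Step 1, there are finitely many disjoint patches $\Lambda_i$ satisfying (2.14), whose caps $\widehat C_i$ have diameter less than $\delta$, and such that

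$$\sum_i\int_{\Lambda_i}\omega\,dS\ge(1-\eta)\Omega(C).$$

These caps are disjoint. Indeed, a line through a common point of two caps, parallel to both cutting hyperplanes, would meet $\partial C$ in a point of both patches.

Choose one body $D_{u_i}$ for each patch and let $D=\bigcap_iD_{u_i}$. Then $D$ is convex, $D\subseteq C$, $d_H(D,C)<\delta$, and

$$Z_k(D)-Z_k(C)=\sum_i\{Z_k(D_{u_i})-Z_k(C)\}.$$

Summing (2.14) and letting $\eta\downarrow0$ proves (2.11). □

### 2.3. The oscillation of the local empirical process

We next turn Proposition 2.1 into an almost sure statement.

**LEMMA 2.5.** *Let $Y_1,Y_2,\dots$ be i.i.d., with a density at most $a$ on $hJ$. Let $\zeta_j$ be the centered counting measure of $Y_1,\dots,Y_j$, and put $v=lah^d$. With $D$ ranging over the compact convex subsets of $J$, we have, for $x\ge1$,*

$$P\Big(\max_{j\le l}\sup_D|\zeta_j(hD)|>c\big(v^\gamma+\sqrt{vx}+x\big)\Big)\le18e^{-x}.\tag{2.15}$$

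PROOF. Lemma 2.1 and Fact 4 give $E\sup_D|\zeta_l(hD)|\le cv^\gamma+v^{1/2}$. Now apply both parts of Fact 3. □

Put $s_n=b_n+e_n$ and $\mathbb K(C,\delta)=\{D\in\mathbb K:d_H(D,C)<\delta\}$.

**PROPOSITION 2.2.** *Assume* (K.1) *and* (K.2). *Let $C\in\mathbb K$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, every polytope $V\subset J$ with $d_H(V,C)<\delta$ and both signs $\sigma$,*

$$\limsup_{n\to\infty}\frac1{s_n}\Big|\sup_{D\in\mathbb K(C,\delta)}\sigma\{\Theta_n(D)-\Theta_n(V)\}-\kappa_\sigma\Omega(C)e_n\Big|\le\varepsilon\quad\text{a.s.}\tag{2.16}$$

PROOF. *Step 1: blocking.* Let $\theta>0$ be small compared with $\delta$, and let $n_r=\lfloor(1+\theta)^r\rfloor$. Write $\zeta_n$ for the centered counting measure of $U_1-\mathbf t,\dots,U_n-\mathbf t$. Set

$$\xi_r(D)=\zeta_{n_r}(h_{n_r}D),\qquad w_r=k(n_r)^{1/2}s_{n_r}=k(n_r)^{1/2}b_{n_r}+k(n_r)^\gamma.$$

For large $r$ and $n_r\le n\le n_{r+1}$, (K.1) shows that $\rho=h_n/h_{n_r}$ lies in $[1-2\theta,1]$. It also shows that $k(n)/k(n_r)$ and $s_n/s_{n_r}$ lie in $[1,1+3\theta]$.

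Apply Lemma 2.5 to the observations with indices in $(n_r,n_{r+1}]$, taking $x=2\log_2n_r$. By (K.2) and the Borel–Cantelli lemma, almost surely for large $r$,

$$\max_{n_r\le n\le n_{r+1}}\sup_D|\zeta_n(h_{n_r}D)-\xi_r(D)|\le c\theta^{1/2}w_r.\tag{2.17}$$

Since $\lambda(V\triangle\rho V)\le c\theta$, Fact 1 and the Schwarz inequality give, almost surely for large $r$,

$$\sup_{1-2\theta\le\rho\le1}|\xi_r(\rho V)-\xi_r(V)|\le c\theta^{1/2}w_r.\tag{2.18}$$

Introduce the classes

$$\mathbb D^+=\mathbb K(C,2\delta),\qquad\mathbb D^-=\{D\in\mathbb K(C,\delta/2):D\subseteq(1-2\theta)W\}.$$

As $W$ is convex and contains the origin, $\mathbb D^-\subseteq\rho\,\mathbb K(C,\delta)\subseteq\mathbb D^+$ for all $\rho\in[1-2\theta,1]$. Let

$$Y_r^\pm=\sup_{D\in\mathbb D^\pm}\sigma\{\xi_r(D)-\xi_r(V)\}.$$

By (2.17) and (2.18), almost surely for large $r$ and all $n_r\le n\le n_{r+1}$,

$$Y_r^--c\theta^{1/2}w_r\le k(n)^{1/2}\sup_{D\in\mathbb K(C,\delta)}\sigma\{\Theta_n(D)-\Theta_n(V)\}\le Y_r^++c\theta^{1/2}w_r.\tag{2.19}$$

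*Step 2: expectations.* We have $E\xi_r(V)=0$, and the error $k(n_r)^{1/2}$ in Fact 4 is $o(k(n_r)^\gamma)$. For small $\delta$, (2.10) therefore gives

$$\limsup_r\frac{EY_r^+}{k(n_r)^\gamma}\le\kappa_\sigma\Omega(C)+\frac\varepsilon2.$$

Applying (2.11) to $(1-2\theta)C$ gives

$$\liminf_r\frac{EY_r^-}{k(n_r)^\gamma}\ge(1-2\theta)^{d\gamma}\kappa_\sigma\Omega(C).$$

*Step 3: concentration.* For $D\in\mathbb D^\pm$ we have $\lambda(D\triangle V)\le c\delta$. The variance parameter in Fact 3 for $Y_r^\pm$ is thus at most $c\delta k(n_r)+ck(n_r)^\gamma$. Use (2.3) with $x=2\log_2n_r$. By (K.2) and the Borel–Cantelli lemma,

$$\limsup_r|Y_r^\pm-EY_r^\pm|/w_r\le c\delta^{1/2}\quad\text{a.s.}$$

Together with (2.19) and Step 2, this bounds the left side of (2.16) by $\varepsilon/2+c\delta^{1/2}+c\theta^{1/2}$. This is at most $\varepsilon$ when $\delta$ and $\theta$ are small. □

### 2.4. Proof of the theorems

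By Fact 2(c), each band $\Gamma(f,\tau)$ is compact. By Fact 2(a),

$$|f(C)-f(D)|\le c\,d_H(C,D)^{1/2}\quad\text{for }f\in\mathbb S.\tag{2.20}$$

(For Theorem 1.2, the constant here may depend on $W$.)

Call the ball $\mathbb K(C,\delta)$ *$\varepsilon$-small* if $\delta\le\varepsilon$, if $\Omega\le\Omega(C)+\varepsilon$ on it, and if, in case $\Omega(C)>0$, the intersection of any two of its members is within distance $\varepsilon$ of $C$. All sufficiently small balls with a given center are $\varepsilon$-small. For the last requirement, note that $C$ then has interior points, and that every member of the ball contains the inner parallel body of $C$ at distance $\delta$.

**LEMMA 2.6.** *Let $g_n=(\nu_n-\mu_n\lambda)/a_n$, where $\mu_n>0$, $a_n\to\infty$, and $\nu_n$ counts the points of a finite set having at most $d$ points on any hyperplane. Let $f\in\mathbb S$ and $\eta\in[0,1]$. Suppose that, for arbitrarily small $\varepsilon>0$, $\mathbb K$ is covered by finitely many $\varepsilon$-small balls $\mathbb K(C,\delta)$, each satisfying, for both signs,*

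$$\limsup_{n\to\infty}\Big|\sup_{D\in\mathbb K(C,\delta)}\sigma g_n(D)-\sigma f(C)-\eta\kappa_\sigma\Omega(C)\Big|\le2\varepsilon.\tag{2.21}$$

*Then the graph of $g_n$ converges to $\Gamma(f,\eta)$.*

PROOF. Let $I(C)$ be the section of $\Gamma(f,\eta)$ above $C$. For large $n$, (2.21) places all values of $g_n$ on $\mathbb K(C,\delta)$ within $3\varepsilon$ of $I(C)$. So the graph lies within $3\varepsilon$ of the band.

Conversely, if $D\in\mathbb K(C,\delta)$, then $I(D)$ lies within $O(\varepsilon^{1/2})$ of $I(C)$, by (2.20) and $\varepsilon$-smallness. It is thus enough to approximate the points $(C,y)$ with $y\in I(C)$ and $C$ a center. If $\Omega(C)=0$, the point $(C,g_n(C))$ does so.

If $\Omega(C)>0$, then for large $n$ there are $D',D''\in\mathbb K(C,\delta)$ at which $g_n$ is within $3\varepsilon$ of the two endpoints of $I(C)$. By outer approximation, we may take them to be intersections of $W$ with polytopes. Pass from $D'$ to $D'\cap D''$ by sliding in the facet hyperplanes of the second polytope, one at a time. Then pass to $D''$ by sliding out those of the first. All intermediate sets are in $\mathbb K$ and within $\varepsilon$ of $C$. Along this path the volume is continuous, and $g_n$ has finitely many jumps, each at most $d/a_n$. Hence every $y\in I(C)$ is attained to within $3\varepsilon+d/a_n$. □

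**PROOF OF THEOREM 1.1.** For each $\varepsilon=1/j$, use compactness to cover $\mathbb K$ by finitely many $\varepsilon$-small balls $\mathbb K(C,\delta)$. Choose them, with associated polytopes $V$, so that (2.16) holds and $|f(V)-f(C)|\le\varepsilon$ for all $f\in\mathbb S$. We work on the event of probability one on which these countably many instances of (2.16) hold, Fact 1 holds, and no $d+1$ observations lie on a hyperplane.

Consider a subsequence along which $e_n/s_n\to\eta$ and $\Theta_n/b_n\to f\in\mathbb S$ on each $\mathbb P_p$. Along it, $\Theta_n(V)/s_n\to(1-\eta)f(V)$. So (2.16) gives (2.21) for $g_n=\Theta_n/s_n$, with $(1-\eta)f$ in place of $f$. By Lemma 2.6,

$$\text{the graph of }\Theta_n/s_n\text{ converges to }\Gamma((1-\eta)f,\eta).\tag{2.22}$$

In case (i), $s_n/b_n\to1+\tau$ and $\eta=\tau/(1+\tau)$. The graph of $\Theta_n/b_n$ therefore tends to $\Gamma(f,\tau)$ along the subsequence. By Fact 1, every subsequence has a further subsequence of this kind, and every $f\in\mathbb S$ occurs. This proves (i). In case (ii), $\eta=1$, and the limit in (2.22) is always $\Gamma(0,1)$.

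The condition in (iii) says that $e_n/b_n\to0$. If it holds, we apply (i) with $\tau=0$. Convergence of graphs to the graph of a continuous function on the compact space $\mathbb K$ is uniform convergence, so the conclusion of Theorem A follows.

If the condition fails, (2.22) holds along some subsequence with $\eta>0$, and the limit is not a graph. The conclusion of Theorem A would instead give a further subsequence along which $\Theta_n/s_n$ converges uniformly to a continuous function. It therefore fails almost surely. □

**PROOF OF THEOREM 1.2.** Put $g_n=n^{1-\gamma}(\lambda_n-\lambda)$, and note that $1-\gamma=2/(d+1)$. Changing one observation changes $\sup_{\mathbb K(C,\delta)}\sigma g_n$ by at most $n^{-\gamma}$. Since $\gamma>1/2$, the bounded differences inequality shows that this supremum differs from its mean by $o(1)$ almost surely.

By Fact 4 and Proposition 2.1, (2.21) thus holds almost surely for all small $\delta$, with $f=0$ and $\eta=1$. Covering $\mathbb K$ as before, we obtain the convergence of the graphs from Lemma 2.6. The largest value of $\sigma y$ on $\Gamma(0,1)$ is $\kappa_\sigma\Omega^*(W)$, and it is reached only above maximizers of $\Omega$. This gives the remaining assertions. □

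## 3. Applications

### 3.1. The maximal local discrepancy

Let $\Delta_n^\pm=\sup_{C\in\mathbb K}\pm\Theta_n(C)$. In case (ii) of Theorem 1.1, $\Delta_n^\pm/e_n\to\kappa_\pm\Omega^*(W)$ almost surely. In case (i), volume and curvature compete.

**THEOREM 3.1.** *Under the assumptions of Theorem* 1.1(i), *almost surely,*

$$\limsup_{n\to\infty}\frac{\Delta_n^\pm}{b_n}=\max_{C\in\mathbb K}\big\{\lambda(C)^{1/2}+\tau\kappa_\pm\Omega(C)\big\},\tag{3.1}$$

$$\liminf_{n\to\infty}\frac{\Delta_n^\pm}{b_n}=\min_{f\in\mathbb S}\max_{C\in\mathbb K}\big\{f(C)+\tau\kappa_\pm\Omega(C)\big\}.\tag{3.2}$$

*The lower limit is positive if and only if $\tau>0$.*

PROOF. The largest value of $\pm y$ on a subset of $\mathbb K\times\mathbb R$ is continuous for the Hausdorff distance. Since $\mathbb S=-\mathbb S$, the limit points of $\Delta_n^\pm/b_n$ are the numbers $\max_C\{f(C)+\tau\kappa_\pm\Omega(C)\}$ with $f\in\mathbb S$. This gives (3.2). It also gives (3.1), because $\max_{f\in\mathbb S}f(C)=\lambda(C)^{1/2}$.

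If $\tau=0$, the choice $f=0$ shows that (3.2) vanishes. If $\tau>0$, place in $W$ a large number $N$ of disjoint equal balls, each of volume of order $1/N$. Any $f\in\mathbb S$ has $|f|\le\lambda(W)^{1/2}/N$ on one of them. Their affine surface area is of the larger order $N^{-\gamma}$, so (3.2) is positive. □

REMARK 3.1. If $W$ is an ellipsoid, Fact 2(c) reduces (3.1) to $\lambda(W)^{1/2}+\tau\kappa_\pm\Omega(W)$. If $W$ is a polytope and $\tau>0$, then (3.1) is strictly less than $\lambda(W)^{1/2}+\tau\kappa_\pm\Omega^*(W)$. Indeed, only $C=W$ maximizes the volume, and $\Omega(W)=0$. So whether the two sources of fluctuation simply add depends on the shape of the window.

### 3.2. Nonuniform samples

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $g$, and put

$$\Psi_n(C)=(g(\mathbf x)k(n))^{-1/2}\sum_{i=1}^n\big\{\mathbf 1(X_i\in\mathbf x+h_nC)-P(X_i\in\mathbf x+h_nC)\big\}.$$

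**THEOREM 3.2.** *Let $d\ge4$, and assume* (K.1) *and* (K.2). *If $g$ is continuous and positive at $\mathbf x$, then Theorems* 1.1 *and* 3.1 *hold for $\Psi_n$, with $e_n=(g(\mathbf x)k(n))^{\gamma-1/2}$.*

PROOF. After a translation and dilation, we may assume that $\mathbf x=\mathbf t$ is the center of the cube, $g(\mathbf t)=1$ and $W\subset J$. Couple $X_i$ and $U_i$ maximally, independently in $i$. Then $k(n)^{1/2}(\Psi_n-\Theta_n)$ is the difference of the centered counts of the uncoupled $X_i$ and of the uncoupled $U_i$. Near $\mathbf t$, these points have subprobability densities $(g-1)^+$ and $(1-g)^+$.

On $\mathbf t+h_{2^r}J$, both densities are bounded by some $a_r\to0$. Apply Lemma 2.5 with $l=2^{r+1}$, $h=h_{2^r}$, $a=a_r$ and $x=2\log_22^r$, sending the coupled points outside the window. The Borel–Cantelli lemma gives $\sup_{\mathbb K}|\Psi_n-\Theta_n|=o(s_n)$ almost surely. So (2.22) holds for $\Psi_n$, and the conclusions follow as before. □

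### 3.3. Density estimation

Let $\mathcal Q$ be the class of upper semicontinuous kernels $K:\mathbb R^d\to[0,1]$ that vanish outside $W$ and have convex upper level sets. Consider the unnormalized kernel estimators

$$g_{n,K}(\mathbf x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-\mathbf x}{h_n}\Big).$$

**THEOREM 3.3.** *Under the assumptions of Theorem* 3.2, *suppose that $(g(\mathbf x)nh_n^d)^{\gamma-1/2}/b_n\to\tau<\infty$. Then, almost surely,*

$$\limsup_{n\to\infty}\Big(\frac{nh_n^d}{2\log_2n}\Big)^{1/2}\sup_{K\in\mathcal Q}\pm\{g_{n,K}(\mathbf x)-Eg_{n,K}(\mathbf x)\}=g(\mathbf x)^{1/2}\max_{C\in\mathbb K}\big\{\lambda(C)^{1/2}+\tau\kappa_\pm\Omega(C)\big\}.$$

PROOF. Write $K=\int_0^1\mathbf 1(K\ge u)\,du$. Each level set is empty or belongs to $\mathbb K$, and the indicator of each member of $\mathbb K$ belongs to $\mathcal Q$. So the supremum over $\mathcal Q$ equals the supremum over these indicators, which is nonnegative. Now use Theorem 3.2 and (3.1). □

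## 4. Conclusion

For convex sets in dimension $d\ge4$, the local empirical process retains an exact functional limit law although the Donsker condition fails. The failure contributes one deterministic term, proportional to affine surface area. We have not computed $\kappa_+$ and $\kappa_-$, and we do not know whether they are equal. The case $d=3$ is not covered: there $\gamma=1/2$, and all scales contribute equally to the chaining bound of Lemma 2.1.
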